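\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\epol}{\pi_e}
\newcommand{\Lw}{L_{\mathrm{w}}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Minimax-Optimal Off-Policy Evaluation\\ from Importance Weights Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax error of off-policy evaluation when the only function approximator is a class $\Wcal$ of marginalized importance weights. Let $C$ bound the weights, let $H=1/(1-\gamma)$, and let $\zeta$ be the $L^1$ approximation error of $\Wcal$. Our results are:\\
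(1) An online form of minimax weight learning that constructs its own discriminators. For any finite $\Wcal$, it estimates the normalized return from $n$ transitions, with probability $1-\delta$, to within a constant times
\[
\sqrt{\frac{CH\log(2/\delta)}{n}}+\frac{CH\log|\Wcal|}{n}+H\zeta .
\]
Nothing is assumed about the Q-function, and the size of the class enters only at order $1/n$.\\
(2) A lower bound that matches all three terms up to an absolute constant.\\
(3) An extension to infinite classes by chaining, and a proof that the weights themselves cannot be estimated at the rate we obtain for the return.
\end{abstract}

\section{Introduction}
Off-policy evaluation (OPE) asks for the return of a target policy, given transitions that some other policy collected. Marginalized importance sampling answers the question by reweighting each reward with the ratio of the target occupancy to the data distribution \citep{liu2018,nachum2019}. This ratio is unknown, so the accuracy of the approach depends on what can be done with a class $\Wcal$ of candidate ratios.

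The minimax weight learning (MWL) estimator of \citet{uehara2020} tests the candidates against a class $\Fcal$ of discriminators, and its main guarantee requires the target Q-function to lie in the convex hull of $\Fcal$. \citet{fore} and \citet{pbv} recently showed that realizability of the ratio suffices, given regularity conditions on the log-ratios. Without a good Q-function, their guarantees for the return go through the error of the fitted ratio. In both lines of work, therefore, the complexity of $\Wcal$ multiplies the leading $n^{-1/2}$ term.

We show that this cost is avoidable, and we identify the optimal rate. In detail:
\begin{itemize}
\item (Section~\ref{sec:omwl}) We give an estimator, online MWL (OMWL), whose only requirement on a finite class is that the candidates take values in $[0,C]$. If the class contains the true ratio, OMWL reaches accuracy $\epsilon$ with
\begin{equation}\label{eq:sc}
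O\left(\frac{C}{1-\gamma}\left(\frac{\log(2/\delta)}{\epsilon^2}+\frac{\log|\Wcal|}{\epsilon}\right)\right)
\end{equation}
samples. The guarantee of MWL needs a realizable Q-function class as well, and a sample size of order $C^2(1-\gamma)^{-2}\epsilon^{-2}\log(|\Wcal||\Fcal|/\delta)$.
\item (Section~\ref{sec:infinite}) For infinite classes we prove a bound in terms of metric entropy. Its leading term is still free of the class when the entropy exponent is below $2$.
\item (Section~\ref{sec:lower}) We prove that the finite-class bound is optimal jointly in the sample size, class size, coverage, horizon, confidence level and misspecification. In particular, \eqref{eq:sc} cannot be improved even if the learner is given a list of $|\Wcal|$ MDPs that contains the true one.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}
Consider a discounted MDP with state-action space $\Xcal=\mathcal S\times\mathcal A$, rewards in $[0,1]$, discount factor $\gamma\in[0,1)$ and initial distribution $d_0$. Put $H=1/(1-\gamma)$. The target policy $\epol$ induces a Markov kernel $P$ on $\Xcal$ and an initial law $\nu_0=d_0\times\epol$. Its normalized occupancy $d=(1-\gamma)\sum_{t\ge0}\gamma^t\nu_0P^t$ satisfies
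\begin{equation}\label{eq:flow}
d=(1-\gamma)\nu_0+\gamma\, dP .
\end{equation}
The estimand is the normalized return $R=\E_{x\sim d}[\bar r(x)]\in[0,1]$, where $\bar r$ is the mean reward. All functions are measurable, and $\lesssim$ hides only absolute constants.

\paragraph{Data}
We follow the protocol of \citet{uehara2020}. We observe $n$ i.i.d.\ tuples $(x,r,s')$, where $x=(s,a)$ has an unknown law $\mu$ and $(r,s')$ is generated by the MDP. The learner can sample from $d_0$ and $\epol$. For each tuple it draws $a'\sim\epol(s')$, sets $x'=(s',a')$, and draws an independent $x^0\sim\nu_0$. This gives i.i.d.\ observations
\[
Z_t=(x_t,r_t,x'_t,x^0_t),\qquad t=1,\dots,n .
\]

\paragraph{Function approximation}
We make one assumption.
\begin{assumption}\label{asm}
Every $w\in\Wcal$ maps $\Xcal$ to $[0,C]$, for a known $C\ge1$.
\end{assumption}
Write $\|\cdot\|_1$ for the total variation norm of a signed measure, and define
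\[
\zeta(w)=\|w\mu-d\|_1,\qquad \zeta(\Wcal)=\inf_{w\in\Wcal}\zeta(w).
\]
If $d$ has a density $w_\star$ with respect to $\mu$, then $\zeta(w)=\E_\mu|w-w_\star|$. We call $\Wcal$ \emph{realizable} if $w_\star\in\Wcal$.

\section{Overview of Existing Guarantees}\label{sec:overview}

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Method & Main conditions beyond $w_\star\in\Wcal$ & Error of the return\\
\midrule
MWL & $Q^{\epol}\in\mathrm{conv}(\Fcal)$, $\|f\|_\infty\le H$ & $CH\sqrt{\log(|\Wcal||\Fcal|/\delta)/n}$\\
FORE & convex, bounded log-ratio class; $w_\star>0$ & bounded through the ratio error\\
A-PBV & $\Lambda^{-1}w_\star\le w\le\Lambda w_\star$ for all $w\in\Wcal$ & bounded through the ratio error\\
OMWL & none beyond Assumption~\ref{asm} & $\sqrt{CH\log(2/\delta)/n}+CH\log|\Wcal|/n$\\
\bottomrule
\end{tabular}
\caption{Weight-based OPE with a realizable class, up to constants. The FORE and A-PBV rows concern their use without a Q-function class. The ratio error is at least of order $\sqrt{\log|\Wcal|/n}$ in the worst case (Proposition~\ref{prop:ratio}).}
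\label{tab:main}
\end{table}

\paragraph{Minimax methods}
The MWL loss is
\[
\Lw(w,f)=\E\big[\gamma w(x)f(x')-w(x)f(x)+(1-\gamma)f(x^0)\big].
\]
\citet[Theorems 2 and 9]{uehara2020} prove that $|R-\E[w(x)r]|\le\max_{f\in\Fcal}|\Lw(w,f)|$ if $Q^{\epol}\in\mathrm{conv}(\Fcal)$. They deduce a Rademacher bound, whose finite-class form is in Table~\ref{tab:main}. \citet{jiang2020} give an interval that is valid if either class is realizable, although it may be wide. \citet{uehara2021} obtain fast rates and first-order efficiency under completeness conditions.

\paragraph{Methods that model only the ratio}
Fitted occupancy-ratio evaluation \citep[FORE;][]{fore} uses the fact that the map in \eqref{eq:flow} contracts KL divergence. Adjoint pairwise Bellman validation \citep[A-PBV;][]{pbv} selects from a finite class using the discriminators $\log(w/\tilde w)$ for $w,\tilde w\in\Wcal$. These two papers are the closest to ours, and the observation that ratio realizability can suffice for OPE is due to them. Both control a KL-type error of the ratio. The doubly robust version of FORE has a product-form error, in which one factor is the error of a fitted Q-function.

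\paragraph{Methods that model only the value function}
Realizability of $Q^{\epol}$ and bounded density ratios do not suffice for sample-efficient OPE \citep{foster2022}. Under Q-realizability, \citet{li2026} obtain a bound whose leading term is free of the class complexity. It is stated in terms of a different coverage quantity, which can be exponential in the horizon without completeness.

\section{Online Minimax Weight Learning (OMWL)}\label{sec:omwl}
In this section $\Wcal=\{w_1,\dots,w_N\}$. Proofs are in the appendices.

\paragraph{Derivation}
For a sign $\sigma\in\{\pm1\}$, define the score
\[
\ell_\sigma(w,f;Z)=\sigma w(x)r+H\big\{\gamma w(x)f(x')-w(x)f(x)+(1-\gamma)f(x^0)\big\}.
\]
Its mean is $\sigma\E[w(x)r]+H\Lw(w,f)$, which for $w=w_\star$ equals $\sigma R$ for every bounded $f$. More generally:
\begin{lemma}\label{lem:bias}
For bounded $w$ and $f$, $\ |\E\,\ell_\sigma(w,f;Z)-\sigma R|\le(1+2H\|f\|_\infty)\,\zeta(w)$.
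\end{lemma}
We may therefore change $f$ after every observation, in any way that depends only on the past. The average score of $w_\star$ still concentrates around $\sigma R$. Hence the largest average score over $\Wcal$ gives an upper confidence bound for $\sigma R$, and no union bound is needed.

The difficulty is to choose the discriminators so that the bounds for $R$ and $-R$ nearly add up to zero. Suppose we knew that the two maxima would be attained at $w_+$ and $w_-$. Then $f=\operatorname{sign}(w_+-w_-)$ would give, for \emph{every} $Z$,
\[
\ell_{+}(w_+,f;Z)+\ell_{-}(w_-,-f;Z)\le|w_+(x)-w_-(x)|\,(1+\gamma H-H)=0 .
\]
We do not know the maximizers, so we track them by exponential weights. The usual regret bound would cost $\sqrt{\log N/n}$. To avoid this, we smooth the sign and add a term that penalizes disagreement among the candidates. The resulting negative drift pays for the variance of the scores, which permits a constant learning rate.

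\paragraph{The discriminators}
Let $I=\{\pm1\}\times[N]$, and write $\sigma_i$ for the sign of $i\in I$. Take distributions $p^+,p^-$ on $[N]$, functions $u_i:\Xcal\to[0,C]$ for $i\in I$, and $\lambda\in(0,1/2]$. For a vector $y\in\mathbb R^I$, let
\[
\av{y}=\frac12\sum_{\sigma}\sum_{j}p^\sigma_j\,y_{(\sigma,j)} .
\]
Products of vectors are taken coordinatewise, and $0/0=0$. Define the following functions on $\Xcal$:
\begin{gather*}
m=\av{u},\qquad D=\av{\sigma u},\qquad z_i=\frac{u_i-m}{u_i+m},\qquad S=\av{(u+m)z^2},\qquad T=\lambda m+S,\\
v=\operatorname{clip}_{[-1,1]}\Big(\frac{D}{2T}\Big),\qquad \psi_i=2z_i-z_i^2-\av{2z+z^2}.
\end{gather*}
Here $v$ is well defined, since $T=0$ forces $m=0$ and hence $D=0$. The discriminator of index $i$ is
\begin{equation}\label{eq:f}
f_i=\sigma_i v+(2-v^2)(\lambda+\psi_i).
\end{equation}
The function $v$ is the smoothed sign. The function $S$ measures the disagreement among the candidates, and $\psi$ is its gradient in $u$ for the inner product given by $\av{\cdot}$. Set
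\[
\eta=\frac1{600\,CH},\qquad \alpha=\lambda\eta .
\]
The next lemma is the key to the analysis. It is deterministic and does not involve the MDP.

\begin{lemma}\label{lem:key}
We have $\|f_i\|_\infty\le13$. For any $Z\in\Xcal\times[0,1]\times\Xcal\times\Xcal$, let $g_i=\ell_{\sigma_i}(u_i,f_i;Z)$ and $G_i=g_i+\alpha g_i^2$. Then
\[
\frac1{2\eta}\sum_{\sigma}\log\sum_{j}p^\sigma_j\exp\big(\eta G_{(\sigma,j)}\big)\le3\lambda .
\]
\end{lemma}

\paragraph{The estimator}
Given $\delta\in(0,1)$, put $\lambda=\sqrt{200\,CH\log(2/\delta)/n}$. If $\lambda>1/2$, set $U_+=1$ and $U_-=0$. Otherwise let $u_{(\sigma,j)}=w_j$, and for $t=1,\dots,n$:
\begin{enumerate}
\item Set $p^\sigma_{t,j}\propto\exp\big(\eta\sum_{t'<t}G_{t',(\sigma,j)}\big)$, normalized over $j$ for each $\sigma$.
\item Form $f_{t,i}$ from $p^+_t,p^-_t$ by \eqref{eq:f}.
\item Record $g_{t,i}=\ell_{\sigma_i}(u_i,f_{t,i};Z_t)$ and $G_{t,i}=g_{t,i}+\alpha g_{t,i}^2$.
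\end{enumerate}
Then set $U_\sigma=\max_j\frac1n\sum_{t}G_{t,(\sigma,j)}+3\lambda$. In either case, the estimate is $\widehat R=(U_+-U_-)/2$.

\begin{theorem}\label{thm:main}
Let $\Wcal$ be a finite class satisfying Assumption~\ref{asm}, and let
\[
\epsilon_n=85\sqrt{\frac{CH\log(2/\delta)}n}+\frac{600\,CH\log|\Wcal|}{n}.
\]
On every dataset, $U_++U_-\le2\epsilon_n$. With probability at least $1-\delta$,
\[
-U_--27H\zeta(\Wcal)\le R\le U_++27H\zeta(\Wcal),
\]
and consequently $|\widehat R-R|\le\epsilon_n+27H\zeta(\Wcal)$.
\end{theorem}

We note three features of this result.
\begin{enumerate}
\item For a realizable class, $[-U_-,U_+]$ is a finite-sample confidence interval. Its length is of the optimal worst-case order by Theorem~\ref{thm:lower}.
\item The candidates may vanish, may have different supports, and need not integrate to one. The learner needs neither $\mu$ nor $\zeta(\Wcal)$.
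\item OMWL makes one pass over the data. It uses $O(|\Wcal|)$ function evaluations and arithmetic operations per observation.
\end{enumerate}

\subsection{Case Studies}
\begin{example}[Black-box candidates]
Let $w_1,\dots,w_N$ be fitted on independent data by any methods, and clip them to $[0,C]$. Theorem~\ref{thm:main} applies with
\[
\zeta(\Wcal)\le\min_j\E_\mu|w_j-w_\star|+\E_\mu(w_\star-C)_+ .
\]
As long as $\log N\le\sqrt{n/(CH)}$, the statistical term has the same order as for two candidates.
\end{example}

\begin{example}[Parametric classes]
Suppose that $\Wcal$ is realizable and has sup-norm $\epsilon$-covers of size $(A/\epsilon)^k$ for $\epsilon\le1$, where $A\ge3$ and $k\ge1$. This includes nonconvex classes, such as clipped neural networks with $k$ bounded parameters. Running OMWL on a $1/n$-cover gives
\[
|\widehat R-R|\lesssim\sqrt{\frac{CH\log(2/\delta)}{n}}+\frac{CHk\log(An)}{n}.
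\]
\end{example}

\subsection{Connections to related work}
Bounding $R$ by maximizing a Lagrangian over a realizable weight class is the idea of \citet{jiang2020}. Building tests from the candidates themselves is the basis of the tournaments of \citet{xie2021} and \citet{pbv}. The part of Lemma~\ref{lem:key} that concerns $S$ is a pointwise relative of the divergence contraction used by \citet{fore}. Replacing a log-ratio by a bounded contrast such as $z_i$ follows robust density estimation \citep{baraud2017}. Choosing a response that controls a potential for every outcome comes from approachability and defensive forecasting \citep{blackwell1956,vovk2005}, and the correction $\alpha g^2$ is standard in martingale confidence bounds \citep[e.g.,][]{wsr2024}. Our contribution is the discriminator \eqref{eq:f} and the inequality it satisfies.

In problems without dynamics, it is known that a single correct nuisance model can yield a second-order complexity term. \citet{wang2020} show this for a sparse logistic propensity score and an arbitrary outcome regression. \citet{gu2026} show it for a black-box outcome model. Theorem~\ref{thm:main} establishes the phenomenon for occupancy ratios in discounted MDPs.

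\section{Sample Complexity for Infinite Classes}\label{sec:infinite}
Lemma~\ref{lem:key} allows the functions $u_i$ to change from round to round. We can thus run OMWL on a coarse cover of $\Wcal$ and let each $u_i$ adapt within its cell. Let $\Ncal(\epsilon)$ be the least size of a subset of $\Wcal$ that covers $\Wcal$ to within $\epsilon$ in the sup norm.

\begin{theorem}\label{thm:chain}
Let Assumption~\ref{asm} hold, and let $0<\tau\le\rho$ with $\Ncal(\tau/4)<\infty$. For each $\delta\in(0,1)$ there is an estimator such that, with probability at least $1-\delta$,
\[
|\widehat R-R|\lesssim\sqrt{\frac{CH\log(2/\delta)}n}+\frac{CH\log\Ncal(\rho)}n
+H\left(\frac{\rho^2}C+\tau+\int_{\tau/4}^{\rho}\sqrt{\frac{\log\Ncal(\epsilon)}n}\,\mathrm d\epsilon+\zeta(\Wcal)\right).
\]
\end{theorem}

\begin{example}[Polynomial entropy]\label{ex:entropy}
Let $\Wcal$ be realizable with $\log\Ncal(\epsilon)\le\epsilon^{-\beta}$. Fix $C,H,\delta$, and take $\rho=n^{-1/(2+\beta)}$. If $\beta<2$, the choice $\tau=1/n$ makes every term except the first $O(n^{-2/(2+\beta)})=o(n^{-1/2})$. If $\beta>2$, the choice $\tau=n^{-1/\beta}$ gives error $O(n^{-1/\beta})$. The latter rate cannot be improved uniformly over such classes (Appendix~\ref{app:lower}).
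\end{example}

\section{Statistical Optimality}\label{sec:lower}
Fix $n,N,C,\gamma,\delta$ and $\zeta\ge0$. Call $\epsilon$ \emph{achievable} if the following holds for every $(\Xcal,d_0,\epol)$ and every class $\Wcal$ of at most $N$ functions into $[0,C]$: some estimator, possibly randomized, satisfies $\Pr(|\widehat R-R|>\epsilon)\le\delta$ for all MDPs and data distributions with $\zeta(\Wcal)\le\zeta$. Let $\epsilon^\star$ be the infimum of the achievable values.

\begin{theorem}\label{thm:lower}
For $\gamma\ge1/2$, $C\ge2$, $N\ge2$ and $\delta\le1/8$, up to absolute constants,
\[
\epsilon^\star\asymp\min\left\{1,\ \sqrt{\frac{CH\log(1/\delta)}n}+\frac{CH\log N}n+H\zeta\right\}.
\]
For $\zeta=0$, the lower bound holds even if the learner knows $\mu$ and a list of at most $N$ MDPs containing the true one.
\end{theorem}

A list of MDPs determines a list of Q-functions. So adding a realizable Q-function class of size $N$ does not improve the worst-case rate.

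The next result shows that Theorem~\ref{thm:main} cannot be obtained by bounding the error of the return by the $L^1$ error of a fitted ratio, whichever method does the fitting. By Pinsker's inequality, the same applies to bounds through the square root of a KL error.

\begin{proposition}\label{prop:ratio}
Let $\gamma=1/2$, $C=2$ and $N\ge4$. For every $n$ there is a class of size $N$ such that any estimator $\widehat w$, on some realizable instance, satisfies
\[
\E_\mu|\widehat w-w_\star|\ge\frac18\min\Big\{1,\sqrt{\frac{\log N}{2n}}\Big\}
\]
with probability at least $1/4$.
\end{proposition}

\section{Discussions}
\paragraph{What a value-function class can still add}
Theorem~\ref{thm:lower} concerns the worst case over classes and MDPs. For a small $\Fcal$ containing $Q^{\epol}$, the MWL approximation term $\min_w\max_f|\Lw(w,f)|$ can be far below $H\zeta(\Wcal)$. We also do not claim that OMWL attains the semiparametric variance of each instance. Whether a rough estimate of $Q^{\epol}$ can be added to \eqref{eq:f} to achieve this is open.

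\paragraph{Scope}
Our analysis uses i.i.d.\ transitions, whereas \citet{uehara2020} and \citet{pbv} also treat mixing trajectories. OMWL estimates the return and does not output a ratio. Its running time is linear in the size of the class or of its covers, so the guarantees for large classes are statistical. We have not optimized the constants or tested the method empirically.

\appendix

\section{Proofs for Section~\ref{sec:omwl} (OMWL)}\label{app:omwl}
Put $\kappa=\gamma H=H-1$. The score can be written as
\begin{equation}\label{eq:score}
\ell_\sigma(w,f;Z)=\sigma w(x)r-w(x)f(x)+f(x^0)-\kappa\,w(x)\{f(x)-f(x')\}.
\end{equation}
In particular, if $0\le w\le C$ and $\|f\|_\infty\le13$, then
\begin{equation}\label{eq:bounded}
|\ell_\sigma(w,f;Z)|\le14C+13+26\kappa C\le27CH .
\end{equation}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:bias}}]
Let $\varphi=\sigma\bar r+H(\gamma Pf-f)$. Then $\E\,\ell_\sigma(w,f;Z)=\E_\mu[w\varphi]+\E_{\nu_0}[f]$. By \eqref{eq:flow}, $\E_d[\varphi]+\E_{\nu_0}[f]=\sigma R$. Subtract the two identities and use $\|\varphi\|_\infty\le1+2H\|f\|_\infty$.
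\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:key}}]
Since $|z_i|\le1$, we have $2z_i-z_i^2\in[-3,1]$ and $2z_i+z_i^2\in[-1,3]$. Hence $\psi_i\in[-6,2]$, and $|f_i|\le1+2\cdot6=13$.

In the rest of the proof, an undecorated function is evaluated at $x$, a prime denotes evaluation at $x'$, and a superscript $0$ denotes evaluation at $x^0$. For $y\in\mathbb R^I$, write $\|y\|=\av{y^2}^{1/2}$. Define the nonnegative quantities
\[
\Delta=|v-v'|,\qquad B=\av{(u+m)(z-z')^2},\qquad
\Gamma=T+2\|z^0\|^2+\kappa\,(T\Delta^2+B).
\]
We show that the mean score is at most $2\lambda-\Gamma$, and that $\Gamma$ also controls the second-order terms.

\medskip\noindent\textbf{Step 1: the mean score.}
Using $\av{u}=m$ and $u-m=(u+m)z$,
\[
\av{u\psi'}=\av{2z'(u-m)-z'^2(u+m)}=\av{(u+m)(2zz'-z'^2)}=S-B .
\]
The same computation with $x'=x$ gives $\av{u\psi}=S$. Let $\Phi(y)=yD+(2-y^2)T$ for $y\in[-1,1]$. Then
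\[
\av{uf}=\Phi(v),\qquad \av{uf'}=\Phi(v')-(2-v'^2)B\le\Phi(v')-B .
\]
By construction, $v$ maximizes the concave quadratic $\Phi$ on $[-1,1]$. Comparison with the endpoints, and the first-order optimality condition, give respectively
\[
\Phi(v)\ge|D|+T,\qquad \Phi(v)-\Phi(v')\ge T\Delta^2 .
\]
Next, $\av\sigma=0$ and $\av{\psi^0}=-2\|z^0\|^2$, so
\[
\av{f^0}=\big(2-(v^0)^2\big)\big(\lambda-2\|z^0\|^2\big)\le2\lambda-2\|z^0\|^2 .
\]
By \eqref{eq:score}, $\av g=rD-\av{uf}+\av{f^0}-\kappa\av{u(f-f')}$. Since $rD\le|D|$, we conclude that
\begin{equation}\label{eq:mean}
\av g\le2\lambda-\Gamma .
\end{equation}

\medskip\noindent\textbf{Step 2: variation among indices of the same sign.}
Split $f_i=k_i+h_i$, where $k_i=\sigma_iv+(2-v^2)\lambda$ and $h_i=(2-v^2)\psi_i$. As $\lambda\le1/2$, we have $|k_i|\le2$ and $|k_i-k_i'|\le2\Delta$. Put
\[
\xi_i=\sigma_ir-k_i-\kappa(k_i-k_i'),\qquad b_i=m\xi_i+k_i^0 .
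\]
Then $|\xi_i|\le3+2\kappa\Delta$, and $b_i$ depends on $i$ only through $\sigma_i$. By \eqref{eq:score},
\begin{equation}\label{eq:gb}
g-b=(u-m)\xi-uh+h^0-\kappa\,u(h-h').
\end{equation}
Since $u_i+m\le2C$, we have $\|u-m\|\le\sqrt{2CS}$. For any $y\in\mathbb R^I$, the bounds $\|uy\|^2\le C\av{uy^2}$ and $\|u\|^2\le Cm$ imply
\begin{equation}\label{eq:aux}
\|uy\|+\|u\|\,\|y\|\le\sqrt{2C\av{(u+m)y^2}} .
\end{equation}
From the definition of $\psi$,
\[
|\psi_i|\le3|z_i|+3\|z\|,\qquad|\psi_i-\psi_i'|\le4|z_i-z_i'|+4\|z-z'\| .
\]
The first inequality, applied at $x^0$, gives $\|h^0\|\le12\|z^0\|$. Applying \eqref{eq:aux} with $y=z$ and with $y=z-z'$ gives
\[
\|u\psi\|\le3\sqrt{2CS},\qquad \|u(\psi-\psi')\|\le4\sqrt{2CB} .
\]
Because $h-h'=(v'^2-v^2)\psi+(2-v'^2)(\psi-\psi')$, it follows that
\[
\|uh\|\le6\sqrt{2CS},\qquad\|u(h-h')\|\le6\Delta\sqrt{2CS}+8\sqrt{2CB} .
\]
Inserting these bounds in \eqref{eq:gb} and using $S\le T$,
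\[
\|g-b\|\le9\sqrt{2CT}+12\|z^0\|+8\kappa\sqrt{2C}\,\big(\Delta\sqrt T+\sqrt B\big).
\]
The vector $(\sqrt T,\sqrt2\|z^0\|,\Delta\sqrt{\kappa T},\sqrt{\kappa B})$ has squared length $\Gamma$. By Cauchy--Schwarz and $C\ge1$,
\begin{equation}\label{eq:var}
\|g-b\|^2\le(162C+72+256\kappa C)\,\Gamma\le256\,CH\,\Gamma .
\end{equation}

\medskip\noindent\textbf{Step 3: the second moment.}
We have $|b_i|\le2+m(3+2\kappa\Delta)$ and $\lambda m^2\le CT$. Therefore
\[
\sqrt\lambda\,|b_i|\le2\sqrt\lambda+3\sqrt C\sqrt T+2\sqrt{\kappa C}\cdot\Delta\sqrt{\kappa T},
\]
and Cauchy--Schwarz gives $\lambda b_i^2\le(4+9C+4\kappa C)(\lambda+\Gamma)\le13\,CH(\lambda+\Gamma)$. Together with \eqref{eq:var} and $2\lambda\le1$, this yields
\begin{equation}\label{eq:second}
\lambda\|g\|^2\le2\lambda\|g-b\|^2+2\lambda\|b\|^2\le282\,CH(\lambda+\Gamma).
\end{equation}

\medskip\noindent\textbf{Step 4: the potential.}
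Let $c_i=b_i+\alpha b_i^2$, which depends on $i$ only through $\sigma_i$. We have $|g_i|\le27CH$ by \eqref{eq:bounded}, $|b_i|\le2+C(3+4\kappa)\le5CH$, and $\alpha\le1/(1200CH)$. Thus
\[
|G_i-c_i|=|g_i-b_i|\,|1+\alpha(g_i+b_i)|\le1.03\,|g_i-b_i| .
\]
Hence $\eta|G_i-c_i|\le1$, and $\|G-c\|^2\le272\,CH\,\Gamma$ by \eqref{eq:var}. For each sign, factor $e^{\eta c_i}$ out of the sum over $j$. Then use $e^y\le1+y+y^2$ for $|y|\le1$, and $\log(1+y)\le y$. With \eqref{eq:mean} and \eqref{eq:second}, this gives
\begin{align*}
\frac1{2\eta}\sum_\sigma\log\sum_jp_j^\sigma e^{\eta G_{(\sigma,j)}}
&\le\av g+\eta\lambda\|g\|^2+\eta\|G-c\|^2\\
&\le2\lambda-\Gamma+\frac{282}{600}(\lambda+\Gamma)+\frac{272}{600}\Gamma\ \le\ 3\lambda. \qedhere
\end{align*}
\end{proof}

Only one concentration bound is needed.

\begin{lemma}\label{lem:mart}
Fix $\sigma$, a function $w:\Xcal\to[0,C]$, and $0<\tilde\alpha\le1/(54CH)$. Suppose that $f_t$ is determined by $Z_1,\dots,Z_{t-1}$ and that $\|f_t\|_\infty\le13$. Let $\tilde g_t=\ell_\sigma(w,f_t;Z_t)$. With probability at least $1-\delta/2$,
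\[
\sigma R\le\frac1n\sum_{t=1}^n(\tilde g_t+\tilde\alpha\tilde g_t^2)+\frac{\log(2/\delta)}{\tilde\alpha n}+27H\zeta(w).
\]
\end{lemma}
\begin{proof}
Let $R_0=\sigma R-27H\zeta(w)$, and let $\E_{t-1}$ denote expectation given $Z_1,\dots,Z_{t-1}$. Lemma~\ref{lem:bias} gives $\E_{t-1}\tilde g_t\ge R_0$, and \eqref{eq:bounded} gives $|\tilde\alpha\tilde g_t|\le1/2$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$,
\[
\E_{t-1}\exp(-\tilde\alpha\tilde g_t-\tilde\alpha^2\tilde g_t^2)\le1-\tilde\alpha R_0\le e^{-\tilde\alpha R_0}.
\]
So $\exp\{\tilde\alpha\sum_t(R_0-\tilde g_t-\tilde\alpha\tilde g_t^2)\}$ has mean at most one. The claim follows from Markov's inequality.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Since $6\sqrt{200}<85$, we have $6\lambda+\log N/(\eta n)\le\epsilon_n$. If $\lambda>1/2$, the claims are immediate from $R\in[0,1]$. Assume $\lambda\le1/2$.

Let $V_t^\sigma=N^{-1}\sum_j\exp\big(\eta\sum_{t'\le t}G_{t',(\sigma,j)}\big)$. Then $V_0^\sigma=1$ and
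\[
V_t^\sigma/V_{t-1}^\sigma=\sum_jp^\sigma_{t,j}\exp\big(\eta G_{t,(\sigma,j)}\big).
\]
Summing Lemma~\ref{lem:key} over $t$ gives $(2\eta)^{-1}\sum_\sigma\log V_n^\sigma\le3\lambda n$. On the other hand, $\log V_n^\sigma\ge\eta\max_j\sum_tG_{t,(\sigma,j)}-\log N$. Therefore
\begin{equation}\label{eq:width}
\frac{U_++U_-}2\le6\lambda+\frac{\log N}{\eta n}\le\epsilon_n .
\end{equation}

Let $w_j$ minimize $\zeta(w)$ over $\Wcal$; this index does not depend on the data. For each sign, apply Lemma~\ref{lem:mart} with $w=w_j$, $f_t=f_{t,(\sigma,j)}$ and $\tilde\alpha=\alpha$. Our choice of $\lambda$ gives $\log(2/\delta)/(\alpha n)=3\lambda$. So, with probability at least $1-\delta$, we have $\sigma R\le U_\sigma+27H\zeta(\Wcal)$ for both signs. Finally, $U_\sigma-\sigma\widehat R=(U_++U_-)/2$. Hence $\sigma(R-\widehat R)\le\epsilon_n+27H\zeta(\Wcal)$ for both signs.
\end{proof}

\section{Proofs for Section~\ref{sec:infinite} (Infinite Classes)}\label{app:chain}
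The tree of forecasters below follows \citet{cbl1999}. Placing a fast-rate aggregation step above such a chain is an idea of \citet{gg2015}.

We use the standard regret bound for exponential weights \citep[Theorem 2.2]{cbl2006}. Suppose that there are at most $J$ experts and that, in each of $n$ rounds, their gains lie in an interval of length $L$. With learning rate $L^{-1}\sqrt{8\log J/n}$, the total gain of any expert exceeds the total weighted-average gain by at most $L\sqrt{(n/2)\log J}$, for every sequence of gains. The interval may vary between rounds, since a common shift does not change the weights.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:chain}}]
Take $\lambda,\eta,\alpha$ as in Section~\ref{sec:omwl}. If $\lambda>1/2$, the estimate $1/2$ suffices, so assume $\lambda\le1/2$.

\medskip\noindent\textbf{The forest.}
Let $\rho_k=2^{-k}\rho$, and let $K\ge0$ be minimal with $\rho_K\le\tau$. For $0\le k\le K$, the nodes of level $k$ are the elements of a minimal $\rho_k$-cover. Assign to each node of level $k+1$ a parent of level $k$ within distance $\rho_k$. Call the nodes of level $K$ leaves, and delete all other nodes that have no leaf below them. Every leaf below a node of level $k$ is within $2\rho_k$ of that node. Number the roots $j=1,\dots,N$, where $N\le\Ncal(\rho)$.

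\medskip\noindent\textbf{The estimator.}
Keep one copy of the tree rooted at $j$ for each $i=(\sigma,j)$. In round $t$, each node holds a function determined by $Z_1,\dots,Z_{t-1}$. A leaf holds itself, and an internal node holds an exponentially weighted average of the functions held by its children. Let $u_{t,i}$ be the function held by the root. It takes values in $[0,C]$. Run OMWL with $u_{t,i}$ in place of $u_i$. After round $t$, a node of copy $i$ that holds the function $u$ receives the gain $\theta_{t,i}\,u(x_t)$, where
\[
\theta_{t,i}=\sigma r_t+H\{\gamma f_{t,i}(x_t')-f_{t,i}(x_t)\},\qquad|\theta_{t,i}|\le27H .
\]
Each node holds a convex combination of the leaves below it. So the gains of the children of a node of level $k$ lie in an interval of length $L=108H\rho_k$. That node uses the learning rate above with this $L$ and with $J=\Ncal(\rho_{k+1})$.

\medskip\noindent\textbf{Analysis.}
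Lemma~\ref{lem:key} holds in every round, so the first inequality of \eqref{eq:width} is unchanged. Let $w$ be a leaf minimizing $\zeta(w)$; then $\zeta(w)\le\zeta(\Wcal)+\tau$. Let $j$ be its root, fix $\sigma$, and put $i=(\sigma,j)$. Adding the regret bounds along the path from $j$ to $w$ gives
\[
\frac1n\sum_t\theta_{t,i}\{w(x_t)-u_{t,i}(x_t)\}\le A:=108H\sum_{k<K}\rho_k\sqrt{\frac{\log\Ncal(\rho_{k+1})}{2n}} .
\]
Since $\rho_k=4(\rho_{k+1}-\rho_{k+2})$, $\rho_{K+1}\ge\tau/4$, and $\Ncal$ is nonincreasing,
\[
A\lesssim H\int_{\tau/4}^\rho\sqrt{\frac{\log\Ncal(\epsilon)}{n}}\,\mathrm d\epsilon .
\]
The score is affine in the weight, so
\[
\tilde g_t:=\ell_\sigma(w,f_{t,i};Z_t)=g_{t,i}+\theta_{t,i}\{w(x_t)-u_{t,i}(x_t)\}.
\]
As $\|w-u_{t,i}\|_\infty\le4\rho$ and $\alpha\le1/(1200CH)$,
\[
\frac\alpha2\tilde g_t^2\le\alpha g_{t,i}^2+\alpha(108H\rho)^2\le\alpha g_{t,i}^2+\frac{10H\rho^2}C .
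\]
Apply Lemma~\ref{lem:mart} with $\tilde\alpha=\alpha/2$, for which $\log(2/\delta)/(\tilde\alpha n)=6\lambda$. With probability at least $1-\delta$, for both signs,
\[
\sigma R\le U_\sigma+3\lambda+A+\frac{10H\rho^2}C+27H\{\zeta(\Wcal)+\tau\}.
\]
Subtract $\sigma\widehat R$ and use $U_\sigma-\sigma\widehat R\le6\lambda+\log\Ncal(\rho)/(\eta n)$.
\end{proof}

\section{Proofs and Additional Results for Section~\ref{sec:lower} (Optimality)}\label{app:lower}
All our lower bounds use one family of MDPs. It combines a large intermediate layer, as in \citet{foster2022}, with two perturbations that share a hidden direction, as in functional estimation \citep{robins2009,cai2017}.

We use three standard facts \citep[see][Chapter 2]{tsybakov2009}. The first two say that the error probabilities of any test between $\mathbb P$ and $\mathbb Q$ sum to at least $1-\frac12\sqrt{\chi^2(\mathbb Q\|\mathbb P)}$, and also to at least $\frac12e^{-\mathrm{KL}(\mathbb Q\|\mathbb P)}$. The third is Fano's inequality: any test among $\mathbb Q_1,\dots,\mathbb Q_N$ has maximal error probability at least $1-(\max_j\mathrm{KL}(\mathbb Q_j\|\mathbb P)+\log2)/\log N$, for every $\mathbb P$.

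\subsection{The hard instances}
There is a single action, so we identify $\Xcal$ with the state space. The states are the initial state $s_0$, the points $\omega\in\Omega=\{\pm1\}^K$, and three absorbing states $s_+,s_-,s_\dagger$. The reward is $1$ at $s_+$ and $0$ elsewhere. For $a,b\in[0,1]$ and $j\in[K]$, the MDP $M_j$ has transitions
\[
P(\omega\mid s_0)=2^{-K}(1+a\omega_j),\qquad P(s_\pm\mid\omega)=\frac{1\pm b\,\omega_j}2 .
\]
When $a=0$ we also allow $j=0$, with the convention $\omega_0=1$. The null MDP $M_\circ$ has $a=b=0$, and $d_\circ$ denotes its occupancy.

Put $c=ab$ if $j\ge1$, and $c=b$ if $j=0$. The occupancy of $M_j$ is
\[
d(s_0)=1-\gamma,\qquad d(\omega)=\gamma(1-\gamma)2^{-K}(1+a\omega_j),\qquad d(s_\pm)=\gamma^2\,\frac{1\pm c}2 .
\]
So its return exceeds that of $M_\circ$ by $\gamma^2c/2\ge c/8$. Every instance uses the data distribution
\[
\mu=\frac2C\,d_\circ+\Big(1-\frac2C\Big)\delta_{s_\dagger}.
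\]
The true ratio $w_j$ of $M_j$ equals $C/2$ at $s_0$, $(C/2)(1+a\omega_j)$ at $\omega$, $(C/2)(1\pm c)$ at $s_\pm$, and $0$ at $s_\dagger$. It takes values in $[0,C]$, as does the ratio $w_\circ$ of $M_\circ$.

Let $\mathbb P_j$ and $\mathbb P_\circ$ be the laws of the dataset. The likelihood ratio of one transition is $1+\phi_j$. Here $\phi_j=a\omega_j$ on $s_0\to\omega$, $\phi_j=\pm b\,\omega_j$ on $\omega\to s_\pm$, and $\phi_j=0$ otherwise. Under $M_\circ$, the $\phi_j$ are centered and pairwise orthogonal, and
\[
\E_\circ\phi_j^2=\frac{2(a^2+\gamma b^2)}{CH}\le q:=\frac{2(a^2+b^2)}{CH}.
\]
Consequently, with $\bar{\mathbb P}=K^{-1}\sum_{j=1}^K\mathbb P_j$,
\begin{equation}\label{eq:div}
\mathrm{KL}(\mathbb P_j\|\mathbb P_\circ)\le nq,\qquad
\chi^2(\bar{\mathbb P}\|\mathbb P_\circ)=\frac1{K^2}\sum_{j,k=1}^K(1+\E_\circ\phi_j\phi_k)^n-1\le\frac{e^{nq}-1}K .
\end{equation}

\subsection{Proofs}
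\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
The upper bound follows from Theorem~\ref{thm:main} and the constant estimator $1/2$.

For the lower bound, suppose an estimator has accuracy $\epsilon<c/16$ with probability $1-\delta$ on $M_\circ$ and on each alternative. Thresholding it midway between the two returns gives a test with error probability at most $\delta$ under each of them. In each of the three cases below no such test exists, so $\epsilon^\star\ge c/16$.

\medskip\noindent\textbf{First term.}
Take $j=0$, $a=0$, $b^2=\min\{1,CH\log(1/\delta)/(8n)\}$ and $\Wcal=\{w_\circ,w_0\}$. By \eqref{eq:div}, the KL divergence is at most $\frac14\log(1/\delta)$. So one of the two error probabilities is at least $\delta^{1/4}/4$, which exceeds $\delta$ for $\delta\le1/8$. Here $c=b$.

\medskip\noindent\textbf{Second term.}
Take $K=N-1$, $a^2=b^2=\min\{1,CH\log N/(4n)\}$ and $\Wcal=\{w_\circ,w_1,\dots,w_K\}$. Then $nq\le\log N$, so the $\chi^2$ divergence in \eqref{eq:div} is at most $1$. Every test therefore errs with probability at least $1/4>\delta$ under $\mathbb P_\circ$ or under some $\mathbb P_j$. Here $c=\min\{1,CH\log N/(4n)\}$.

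\medskip\noindent\textbf{Third term.}
Take $K=\lceil e^{4n/(CH)}\rceil$, $b=1$ and $a=\min\{1,H\zeta\}$. The $\chi^2$ divergence is again at most $1$. The functions $w_1,\dots,w_K$ agree outside $\Omega$. Let $\tilde w$ equal their common value there and $C/2$ on $\Omega$, and take $\Wcal=\{w_\circ,\tilde w\}$. This class is realizable for $M_\circ$, and in each $M_j$ we have $\zeta(\tilde w)=\gamma(1-\gamma)a\le\zeta$. Here $c=\min\{1,H\zeta\}$.

\medskip
The largest of the three values of $c$ is at least an absolute constant times the stated rate. The first two cases are realizable and involve at most $N$ MDPs with a common $\mu$. This proves the last claim of the theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:ratio}}]
Take $K=N$, $b=0$, $a^2=\min\{1,\log N/(2n)\}$ and $\Wcal=\{w_1,\dots,w_N\}$. Since $CH=4$, we have $nq\le\frac14\log N$. By Fano's inequality, every test for $j$ has maximal error probability at least $3/4-\log2/\log N\ge1/4$. For $j\ne k$,
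\[
\E_\mu|w_j-w_k|=\gamma(1-\gamma)a=a/4 .
\]
So whenever $\E_\mu|\widehat w-w_j|<a/8$, the candidate nearest to $\widehat w$ is $w_j$. The claim follows.
\end{proof}

\paragraph{The rate in Example~\ref{ex:entropy}}
Fix $\gamma\ge1/2$, $C\ge2$ and $\delta\le1/8$. Take
\[
K=\lceil e^{4n/(CH)}\rceil,\qquad b=1,\qquad a=\min\big\{1,(2/C)(\log(K+1))^{-1/\beta}\big\},
\]
and $\Wcal=\{w_\circ,w_1,\dots,w_K\}$. Every candidate is within $Ca/2$ of $w_\circ$, so $\Ncal(\epsilon)=1$ for $\epsilon\ge Ca/2$. For smaller $\epsilon$, we have $\log\Ncal(\epsilon)\le\log(K+1)\le\epsilon^{-\beta}$. The $\chi^2$ divergence in \eqref{eq:div} is at most $1$. By the testing argument above, no estimator has accuracy better than $a/16$ on all of these realizable instances, and $a$ is of order $n^{-1/\beta}$.

\end{document}
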